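# A Short Proof of the Probabilistic Equivalence of the $l^0$ Norm and $l^1$ Norm Solutions

Claude

*Autonomous unpublished manuscript*

**This letter gives a short, self-contained proof of the main result, theorem 4, of Li, Cichocki, and Amari (2004), on the probability that $l^1$ minimization recovers a vector with $l$ nonzero entries from a random $n\times m$ basis matrix. First, one simplex pivot shows that the events compared in that theorem are nested. Next, a trace inequality bounds the probability of failure by $2l(m-n)/m$. The matrix entries may follow any distribution without atoms, and no moment condition, symmetry, or concentration inequality is used. All six parts of the theorem are obtained, three of them in a stronger form. The only case left out is $l=1$ in the fourth part, where the original statement is false.**

## 1 Introduction

Underdetermined blind source separation calls for the sparsest solution of a linear system, which in practice is replaced by the solution of least $l^1$ norm. Li, Cichocki, and Amari (2004), abbreviated LCA below, studied the probability that the two agree when the matrix is random. Their theorem 4 gives monotonicity properties, limits, and a lower bound. Its derivation passes through two lemmas and an auxiliary theorem, and it is partly heuristic. For instance, their equation B.1 is an approximation, and their equation 2.13 bounds the probability of an intersection by a product without justification. Estimates of the recovery probability and their numerical evaluation were developed later (Li, Amari, Cichocki, & Guan, 2006; Li, Cichocki, Amari, Xie, & Guan, 2008). I know of no earlier complete proof of the whole theorem.

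For particular distributions, the limits as $n\to\infty$ follow from compressed sensing theory. The shortest route is the coherence criterion of Donoho and Elad (2003). However, it requires nearly orthogonal columns, and for entries uniform on $[0,1]$ the inner product of two normalized columns tends to $3/4$. Much denser vectors can be recovered if the entries are centered and subgaussian or have enough moments (Ayaz & Rauhut, 2010; Lecué & Mendelson, 2014), but these results do not cover an arbitrary distribution. None of them treats the intermediate probabilities that LCA compare.

Two other works are close to this one in approach. Chen, Zhang, Ji, Dong, and Liu (2026) bound the expected $l^1$ mass that a null vector can place on a random support, using Gaussian comparison for subsampled unitary matrices. Here that quantity is bounded, more crudely but for every matrix, by a trace. Leroux (2023) proves distribution-free results for the related problem of neighborliness of random polytopes.

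The proof answers three questions:

1. Why are the probabilities of LCA ordered? The events themselves are nested, and the smallest is the event of exact recovery.
2. Why is recovery likely when $m-n$ is small? A null space of small dimension can be concentrated on only a few coordinates, and by symmetry these seldom belong to the source.
3. Why does recovery fail as $m\to\infty$? The additional columns and their negatives eventually contain the rescaled data vector in their convex hull.

The model is

$$\mathbf x=\mathbf A\mathbf s,\qquad \mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in R^{n\times m},\tag{1.1}$$

where $2\le n\le m$ and $1\le l\le n$. The random selection described by LCA is made precise by two assumptions.

**Assumption 1:** $\mathbf a_j=\mathbf g_j/\|\mathbf g_j\|_2$, where all entries of $\mathbf g_1,\mathbf g_2,\dots$ are independent and have a common distribution $\mu$ without atoms.

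**Assumption 2:** $\mathbf s=[\xi_1,\dots,\xi_l,0,\dots,0]^T$, where $\xi_1,\xi_2,\dots$ is a sequence of nonzero numbers, either fixed or random and independent of the $\mathbf g_j$.

Section 2 states three lemmas and the theorem, and section 3 concludes. The proofs that take more than a few lines are collected in the appendixes.

## 2 Equivalence of the Two Sparse Solutions

**2.1 Basic Solutions and Related Probabilities.** A vector $\mathbf z$ is *feasible* if $\mathbf A\mathbf z=\mathbf x$. The two problems are

$$(P_0)\ \ \min\|\mathbf z\|_0,\qquad\qquad (P_1)\ \ \min\|\mathbf z\|_1,$$

both over feasible $\mathbf z$, where $\|\mathbf z\|_0$ counts nonzero entries. Their solutions are written $\mathbf s_0$ and $\mathbf s_1$. Put $S=\{1,\dots,l\}$. An index set used as a subscript selects entries of a vector or columns of a matrix.

**Lemma 1.** *With probability one:*

1. *Any $n$ columns of $\mathbf A$ are linearly independent.*
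2. *Every feasible $\mathbf z\ne\mathbf s$ has at least $n$ nonzero entries.*
3. *For every right-hand side, $(P_1)$ has exactly one solution, and this solution has at most $n$ nonzero entries.*

These standard facts correspond to theorems 1 and 2 of LCA. They are proved in appendix A, and they are assumed to hold from now on.

By part 2, $\mathbf s$ solves $(P_0)$, and it is the only solution if $l<n$. If $l=n$, the solution need not be unique, and $\mathbf s_0$ is understood to be the generating vector. In both cases,

$$\mathbf s_0=\mathbf s,\qquad \|\mathbf s_0\|_0=l.\tag{2.1}$$

**Definition 1.** *For a set $J$ of $n$ column indices, the basic solution $\mathbf z^J$ is the unique feasible vector supported in $J$. The level of $J$ is $|S\setminus J|$, the number of source columns that it omits.*

For $1\le k\le l$, define

$$M_k=\min\{\|\mathbf z^J\|_1:\ J\text{ has level }k\},\qquad P(k,l,n,m)=P(\|\mathbf s\|_1<M_k),\tag{2.2}$$

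where an empty minimum is $+\infty$. This is the probability in equation 2.12 of LCA.

We have $\mathbf z^J=\mathbf s$ exactly when $J$ has level zero. Since $\mathbf s_1$ is unique and basic,

$$\mathbf s=\mathbf s_1\iff \|\mathbf s\|_1<M_k\ \text{ for all }k=1,\dots,l.\tag{2.3}$$

**2.2 Two Deterministic Inequalities.** The first inequality shows that only $k=1$ matters in equation 2.3.

**Lemma 2.** *If $1\le k\le j\le l$ and $M_j\le\|\mathbf s\|_1$, then $M_k\le\|\mathbf s\|_1$.*

Appendix B contains the proof. The underlying idea is classical: the vertices of a polytope that lie in a half-space are connected by edges within it (cf. Balinski, 1961). A penalty term reduces the argument to a single pivot.

For the second inequality, set

$$\sigma_i=\max\{h_i:\ \mathbf A\mathbf h=\mathbf 0,\ \|\mathbf h\|_1\le1\},\qquad i=1,\dots,m,\tag{2.4}$$

so that $|h_i|\le\sigma_i\|\mathbf h\|_1$ for every null vector $\mathbf h$.

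**Lemma 3.** $\sigma_1+\dots+\sigma_m\le m-n$.

**Proof.** Let $\mathbf H$ be an $m\times m$ matrix whose $i$th column attains the maximum defining $\sigma_i$. Its columns have $l^1$ norm at most one, so $\|\mathbf H\mathbf v\|_1\le\|\mathbf v\|_1$ for all complex $\mathbf v$, and its eigenvalues have modulus at most one. Its columns lie in the null space of $\mathbf A$, so at most $m-n$ eigenvalues, counted with multiplicity, are nonzero. Hence $\sum_i\sigma_i=\operatorname{tr}\mathbf H\le m-n$. ∎

Lemma 3 is not new. It is a form of the rank inequality of Fan and Hoffman (1954), and it is also known as the bound on the total $l^1$ sensitivity of a subspace (see Woodruff & Yasuda, 2023).

**2.3 The Equivalence Theorem.** The parts are numbered as in theorem 4 of LCA.

**Theorem 1.** *Under assumptions 1 and 2:*

1. $P(1,l,n,m)\le P(2,l,n,m)\le\dots\le P(l,l,n,m)\le1$.
2. $1=P(1,1,n,m)\ge P(1,2,n,m)\ge\dots\ge P(1,n,n,m)$.
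3. *For $1\le k\le l$,*
$$P(k,l,n,m)\ge1-\frac{2l(m-n)}{m}.$$
*In particular, $P(k,l,n,m)\to1$ as $n\to\infty$ with $l$ and $m-n$ fixed.*
4. *If $l\ge2$, then $P(k,l,n,m)\to0$ as $m\to\infty$ with $k$, $l$, and $n$ fixed.*
5. *$P(\mathbf s=\mathbf s_1)=P(1,l,n,m)\ge(P(1,l,n,m))^l$. Moreover, $P(\mathbf s=\mathbf s_1)\to1$ as $n\to\infty$ with $l$ and $m-n$ fixed.*
6. *With $l=\|\mathbf s_0\|_0$, $P(\mathbf s_0=\mathbf s_1)=P(1,l,n,m)\ge(P(1,l,n,m))^l$. If $l\le l_0$ and $m-n\le n_0$, then $P(\mathbf s_0=\mathbf s_1)\ge1-2l_0n_0/n$, which tends to one as $n\to\infty$.*

Appendix C derives the theorem from the three lemmas.

**Remark 1.**

1. LCA state part 4 without the condition $l\ge2$. The condition is necessary, since part 2 gives $P(1,1,n,m)=1$ for every $m$.
2. The absence of atoms is implicit in LCA, who take any $n$ columns to be independent with probability one. An atom would make two columns coincide or vanish with positive probability. The condition $n\ge2$ is also necessary: for $n=1<m$, all columns are $\pm1$ and $P(1,1,1,m)=0$.
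3. The explicit bounds and the equalities in parts 3, 5, and 6 go beyond the original statement. They show that the recovery probability tends to one whenever $l(m-n)=o(n)$, even if $\mu$ changes with $n$.

## 3 Concluding Remarks

The probability $P(1,l,n,m)$, which LCA use to bound the equivalence probability, is equal to it. Their three auxiliary families of probabilities and quantities derived from them are not needed, and the only quantitative probabilistic tool is Markov's inequality.

The bound in part 3 is informative only when $l(m-n)<m/2$. It does not address the conjectures of LCA in which $l$, $n$, and $m$ grow in proportion.

## Appendix A: Proof of Lemma 1

We first show that a column lies in a given affine hyperplane with probability zero. If $\mathbf u\ne\mathbf 0$ and $\mathbf u^T\mathbf a_i=c$, then $\mathbf g_i$ is a zero of the polynomial $\mathbf g^T(\mathbf u\mathbf u^T-c^2\mathbf I)\mathbf g$. This polynomial is not identically zero, because $\mathbf u\mathbf u^T$ has rank one and $n\ge2$. By Fubini's theorem and induction on the number of variables, a nonzero polynomial in independent atomless variables vanishes with probability zero.

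By conditioning, the hyperplane may depend on $\mathbf s$ and on the other columns. Each part of the lemma excludes finitely many events of this kind.

1\. With probability one, no column lies in the span of $n-1$ others.

2\. Let $|K|=n-1$. If $S\subseteq K$, then $\mathbf s$ is the only feasible vector supported in $K$, by part 1. Otherwise, take $i\in S\setminus K$. A feasible vector supported in $K$ exists only if

$$\xi_i\mathbf a_i\in\operatorname{span}\{\mathbf a_j:j\in K\}-\sum_{j\in S\setminus\{i\}}\xi_j\mathbf a_j,$$

and this has probability zero.

3\. This step condenses the idea of appendix A of LCA. With probability one, $\boldsymbol\epsilon^T\mathbf A_J^{-1}\mathbf a_i\ne\pm1$ whenever $|J|=n$, $i\notin J$, and $\boldsymbol\epsilon\in\{-1,1\}^n$. Suppose that a minimizer $\mathbf z$ is nonzero at all $n+1$ indices of some $J\cup\{i\}$. Take the null vector with $h_i=1$, $\mathbf h_J=-\mathbf A_J^{-1}\mathbf a_i$, and zeros elsewhere. The derivative of $\|\mathbf z+t\mathbf h\|_1$ at $t=0$ is

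$$\operatorname{sign}(z_i)-\operatorname{sign}(\mathbf z_J)^T\mathbf A_J^{-1}\mathbf a_i\ne0,$$

which contradicts minimality. Thus every minimizer is basic. The set of minimizers is nonempty, convex, and finite, so it is a single point. ∎

## Appendix B: Proof of Lemma 2

Fix $c>\|\mathbf s\|_1$. For $\lambda\ge0$, consider the norm

$$N(\mathbf z)=\|\mathbf z\|_1+\lambda\|\mathbf z_{S^c}\|_1$$

and the minimum of $N(\mathbf z^J)$ over all $J$ of level at least $k$. By lemma 1, each such $\mathbf z^J$ has support exactly $J$, and $J$ is not contained in $S$. The minimum therefore tends to infinity with $\lambda$. It is continuous in $\lambda$, and at $\lambda=0$ it is at most $M_j<c$.

Choose $\lambda$ so that the minimum equals $c$, and let $\mathbf z=\mathbf z^J$ attain it. We show that $J$ has level exactly $k$.

For $i\in S\setminus J$, let $\mathbf h^i$ be the null vector supported in $J\cup\{i\}$ whose $i$th entry is $\xi_i$. Then $\sum_i\mathbf h^i=\mathbf s-\mathbf z$, since the two sides are null vectors that agree outside $J$. For small $t>0$,

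$$\sum_{i\in S\setminus J}\big[N(\mathbf z+t\mathbf h^i)-N(\mathbf z)\big]=N(\mathbf z+t(\mathbf s-\mathbf z))-N(\mathbf z)\le t(\|\mathbf s\|_1-c)<0.\tag{B.1}$$

The equality holds entry by entry: inside $J$ no sign changes, and outside $J$ the $\mathbf h^i$ have disjoint supports. The first inequality follows from convexity and $N(\mathbf s)=\|\mathbf s\|_1$.

Hence, for some $i$, the function $t\mapsto N(\mathbf z+t\mathbf h^i)$ takes a value below $c$. It is piecewise linear and tends to infinity in both directions, so it attains its minimum at a breakpoint, where an entry indexed by $J\cup\{i\}$ vanishes. This gives a basic solution $\mathbf z^{J'}$ with $J'\subset J\cup\{i\}$ and $N(\mathbf z^{J'})<c$.

By the choice of $\lambda$, the level of $J'$ is less than $k$. Since $J'$ has at most one index outside $J$, its level is at least that of $J$ minus one. Thus $J$ has level $k$, and

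$$M_k\le\|\mathbf z\|_1\le N(\mathbf z)=c.$$

Letting $c$ decrease to $\|\mathbf s\|_1$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

**1.** By lemma 2, the events $\{\|\mathbf s\|_1<M_k\}$ increase with $k$. This proves part 1 and, with equation 2.3, gives

$$P(\mathbf s=\mathbf s_1)=P(1,l,n,m).\tag{C.1}$$

**2.** If $l=1$, every feasible $\mathbf z$ satisfies

$$|\xi_1|=|\mathbf a_1^T\mathbf A\mathbf z|\le\sum_j|\mathbf a_1^T\mathbf a_j|\,|z_j|.$$

Since $|\mathbf a_1^T\mathbf a_j|<1$ for $j>1$, the right side is less than $\|\mathbf z\|_1$ unless $\mathbf z=\mathbf s$. Thus $P(1,1,n,m)=1$.

For $l\ge2$, let $\mathbf s'$ be $\mathbf s$ with its $l$th entry replaced by zero. If $\mathbf s=\mathbf s_1$, then every null vector $\mathbf h\ne\mathbf 0$ satisfies

$$\|\mathbf s'+\mathbf h\|_1\ge\|\mathbf s+\mathbf h\|_1-|\xi_l|>\|\mathbf s\|_1-|\xi_l|=\|\mathbf s'\|_1.$$

So $\mathbf s'$ is recovered from $\mathbf A\mathbf s'$ whenever $\mathbf s$ is recovered from $\mathbf A\mathbf s$. By equation C.1, $P(1,l-1,n,m)\ge P(1,l,n,m)$.

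**3.** We begin with the usual null space argument (e.g., Donoho & Elad, 2003). If $\mathbf h=\mathbf s_1-\mathbf s\ne\mathbf 0$, then

$$\|\mathbf s\|_1\ge\|\mathbf s+\mathbf h\|_1\ge\|\mathbf s\|_1-\|\mathbf h_S\|_1+\|\mathbf h_{S^c}\|_1.$$

Hence $\|\mathbf h_S\|_1\ge\frac12\|\mathbf h\|_1$, which forces $\sigma_1+\dots+\sigma_l\ge\frac12$.

Permuting the columns permutes the $\sigma_i$ and preserves the distribution of $\mathbf A$. All $\sigma_i$ therefore have the same mean, which is at most $(m-n)/m$ by lemma 3. By Markov's inequality,

$$P(\mathbf s\ne\mathbf s_1)\le2E(\sigma_1+\dots+\sigma_l)\le\frac{2l(m-n)}{m}.\tag{C.2}$$

Part 3 now follows from equation C.1 and part 1.

**4.** Let $T\subseteq R$ be the closed support of $\mu$. With probability one, the infinite sequence $(\mathbf g_j)_{j>l}$ is dense in $T^n$. Also with probability one, every entry of $\mathbf g_1,\dots,\mathbf g_l$ is a limit of points of $T$ from both sides. Indeed, the points of $T$ without this property are end points of the component intervals of $R\setminus T$, so there are only countably many.

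We claim that $\mathbf p=\mathbf x/\|\mathbf s\|_1$ belongs to the convex hull of $\{\pm\mathbf a_j:j>l\}$. Suppose not. A point outside a convex subset of $R^n$ can be weakly separated from it, so there is a $\mathbf y\ne\mathbf 0$ with $|\mathbf y^T\mathbf a_j|\le\mathbf y^T\mathbf p$ for all $j>l$. These columns span $R^n$, so we can scale $\mathbf y$ to make $\mathbf y^T\mathbf p=1$. By density,

$$|\mathbf y^T\mathbf g|\le\|\mathbf g\|_2\quad\text{for all }\mathbf g\in T^n.\tag{C.3}$$

In particular, $|\mathbf y^T\mathbf a_i|\le1$ for $i\in S$. Since $\sum_{i\in S}\xi_i\mathbf y^T\mathbf a_i=\sum_{i\in S}|\xi_i|$, we must have $\mathbf y^T\mathbf a_i=\epsilon_i$ for every $i\in S$, where $\epsilon_i=\operatorname{sign}(\xi_i)$.

The function $\|\mathbf g\|_2-\epsilon_i\mathbf y^T\mathbf g$ is thus nonnegative on $T^n$ and zero at $\mathbf g_i$. Each entry of $\mathbf g_i$ can be approached within $T$ from both sides, so all partial derivatives vanish at $\mathbf g_i$. That is, $\mathbf a_i=\epsilon_i\mathbf y$. As $l\ge2$, we obtain $\mathbf a_1=\pm\mathbf a_2$, which contradicts lemma 1. The claim follows.

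A convex combination has finitely many terms. Therefore, for all sufficiently large $m$, $\mathbf x$ has a representation of $l^1$ norm at most $\|\mathbf s\|_1$ by the columns $\mathbf a_{l+1},\dots,\mathbf a_m$. By part 3 of lemma 1, applied to these columns, the best such representation uses at most $n$ of them. Thus, with probability one, $M_l\le\|\mathbf s\|_1$ for all large $m$. It follows that $P(l,l,n,m)\to0$, and part 1 gives the same limit for every $k$.

**5.** Combine equations C.1 and C.2, and note that $q\ge q^l$ for $0\le q\le1$.

**6.** Substitute equation 2.1 into part 5 and equation C.2, and use $m\ge n$. ∎
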